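# Information Width: Inference from Typical Evidence in Hierarchically Structured Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyen and Koller (1999) showed that the error of factoring a belief state is a sum of information terms, one for each split in a hierarchy of subsystems. We show that information between subsystems can govern the *cost* of inference instead of its error, and that only the largest term then matters. Suppose we are given a discrete Bayesian network and a binary hierarchy of its variables, in which every group has Rényi mutual information at most $J$, of a fixed order $\alpha>1$, with the remaining variables. For evidence drawn from the model, we sample the entire posterior to expected total variation error $\delta$, at a cost of $e^{3J}$ times a polynomial in $1/\delta$, the number of variables, and their domain size. Treewidth, hierarchy depth, and zero probabilities are unrestricted. We apply this to systems of $n$ bounded components whose subsystems are reset at hidden random times. If each subsystem's interaction rate, measured using a bounded number of mediating variables, is at most $\kappa$ times its reset rate, then $T$ steps can be monitored at cost $(nT/\delta)^{O(1+\kappa)}$, however much the rates vary. For algorithms that access the model by table lookups, the exponents must grow linearly in the information and in $\kappa$. If one-way functions exist, the first result fails for Shannon information ($\alpha=1$).

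## Introduction

Suppose an agent must track a road network made of regions, roads, and vehicles. Every vehicle may affect every other, so the graph of the model offers no useful structure. Yet any one part of the network exchanges little information with the rest. Simon (1962) argued that this kind of organization is what makes complex systems comprehensible. We ask whether it also makes inference tractable.

The classical measure of tractability is treewidth (Lauritzen & Spiegelhalter 1988). For exact inference with arbitrary tables it is essentially the only one, under standard complexity assumptions (Kwisthout, Bodlaender, & van der Gaag 2010). However, treewidth charges as much for a negligible edge as for a strong one.

Boyen and Koller (1998) exploited weak edges by repeatedly projecting the belief state onto a factored family. Their second paper (Boyen & Koller 1999), hereafter BK, measures interaction by information. It writes the projection error as a sum over the splits of a cluster hierarchy, and bounds the terms for weak, conditionally weak, and sparse interaction. This sum can grow with the system, and the remedy is to enlarge the clusters, at exponential cost. Later work on block filters obtains errors for local marginals that do not grow with the system, assuming weak coupling and positive densities (Rebeschini & van Handel 2014; 2015). There too, the bias is set by the size of the blocks.

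In this paper, we remove the bias. We define the *information width* $w$ of a hierarchy. Roughly, it is the most information that any single group shares with the remaining variables on a typical run. Given such a hierarchy, and evidence drawn from the model, we sample the joint posterior to any accuracy at a cost of $e^{3w}$ times a polynomial (Theorem 4). Bounded treewidth with bounded domains implies bounded information width, but the width can also be bounded on a complete graph.

We then turn to dynamic systems. All three of BK's kinds of interaction yield bounds on a single *interaction rate*. With boundedly many mediators, a system that forgets its past can be monitored at a cost exponential only in this rate times its memory (Theorem 7). Our hierarchies may also depend on the hidden state. This lets us treat systems with many time scales, provided that subsystems forget by being reset. Each subsystem's interaction rate is then compared only with its own reset rate (Theorem 8).

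Our algorithm is a form of divide-and-conquer sequential Monte Carlo, which is due to Lindsten *et al.* (2017) and was applied to filtering by Crucinio and Johansen (2024). Kuntz, Crucinio, and Johansen (2024) prove limit theorems for it on a fixed tree. For smoothing, Corenflos, Chopin, and Särkkä (2022) give explicit error bounds whose constant is exponential in the depth. Meel and de Colnet (2026) obtain a polynomial bound for a related scheme that counts the models of a decomposable circuit. That the sample size should be exponential in an information quantity is known for a single importance sampling step (Chatterjee & Diaconis 2018). We add intermediate targets that can be computed in any Bayesian network, and a proof that the errors of all the merging steps add, each being controlled by the information across one cut.

## Approximate inference in Bayesian networks

A Bayesian network on a set $V$ of variables defines the distribution
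$$P(x)=\prod_{v\in V}P_v(x_v\mid x_{\mathrm{Pa}(v)}).$$
Every variable has at most $q\ge2$ values. We also write $P$ for marginals. An *operation* is a lookup of a table entry, an arithmetic operation, or a uniform random draw. Tables may therefore be given implicitly, and a variable may have any number of parents.

The *evidence* is $y=(o_v(x_v))_{v\in V}$ for given functions $o_v$. A constant function hides a variable, and the identity reveals it. We write $a\sim y$ if the partial assignment $a$ is consistent with $y$.

A *sampler* receives $y$ and outputs an assignment with some law $\hat\pi_y$. Its *error* is
$$\sum_y P(y)\,\bigl\|\hat\pi_y-P(\cdot\mid y)\bigr\|,$$
where $\|\cdot\|$ is total variation distance. As in BK, the error is averaged over the evidence. By running a sampler of error $\delta$ about $\delta^{-2}$ times, we can estimate the posterior probability of any given event with expected error $O(\delta)$.

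## Measuring interaction

BK's cluster hierarchy is a single binary tree. We allow the tree to vary with the values of the variables, including hidden ones.

**Definition 1** A *hierarchy* is a finite collection of *groups*. A group $A$ has a nonempty set of variables $V_A$ and a set $D_A$ of *admissible* assignments to them. If $|V_A|=1$, the group is a *leaf*. Otherwise it has a list of *splits* $(A',A'')$ such that:

- for each split, $V_A$ is the disjoint union of $V_{A'}$ and $V_{A''}$;
- $D_A$ is the disjoint union, over the splits, of $D_{A'}\times D_{A''}$.

One group, the *root*, has all the variables and admits every $x$ with $P(x)>0$. The *size* $m$ is the number of groups plus the number of splits.

This is the structure of a deterministic decomposable circuit (Darwiche 2001). An assignment $x$ admitted by the root selects one split at each step down from the root, and so determines a binary tree $\mathcal G(x)$. The hierarchy is *fixed* if it is a single binary tree whose leaves admit all values. In that case $m\le3|V|$.

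When a group $A$ is under discussion, we write $x=(a,b)$, where $a$ is the assignment to $V_A$ and $b$ is the assignment to the other variables.

**Definition 2** A hierarchy has *width* $w\ge0$ *at level* $\delta$ if there are distributions $Q_A$ and $R_A$ for each group such that, with probability at least $1-\delta$ over $x$ drawn from $P$,
$$P(x)\le e^{w}\,Q_A(a)\,R_A(b)\qquad\text{for all }A\in\mathcal G(x).$$

Our algorithm will not need to know $Q_A$ or $R_A$. The width is a property of the prior, and does not depend on the functions $o_v$.

For $\alpha>1$, the *Rényi mutual information* of a group (Lapidoth & Pfister 2019) is
$$J_\alpha(A)=\min_{Q,R}\ \frac1{\alpha-1}\ln \boldsymbol E_P\left[\left(\frac{P(x)}{Q(a)R(b)}\right)^{\alpha-1}\right].$$
Its limit as $\alpha\to1$ is the ordinary mutual information between the group and its complement. This is BK's projection error for separating the two.

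**Lemma 1**

1. *A fixed hierarchy with $J_\alpha(A)\le J$ for all groups has width $J+\ln(m/\delta)/(\alpha-1)$ at level $\delta$.*
2. *If the moral graph has treewidth $\tau$, then some fixed hierarchy has width $(\tau+1)\ln q$ at level $0$.*

**Proof** The first claim follows from Markov's inequality and a union bound.

For the second, take a rooted tree decomposition. For each variable $v$, attach a new leaf bag $\{v\}$ to a bag containing $v$. Duplicate bags to make the tree binary. Each node defines a group, consisting of the variables whose new leaves lie in its subtree; we discard empty and repeated groups. The bag $M$ at that node separates the group from its complement. Hence
$$P(x)\le P(a)\,P(b\mid x_M)\le q^{|M|}P(a)R(b),$$
where $R$ is the unweighted average of $P(b\mid x_M)$ over the possible values of $x_M$. ∎

There is no converse to the second claim. Take many independent fair bits, and one further bit that depends on all of them through an arbitrary table. The moral graph is complete. But $P$ is at most twice the uniform distribution, so every hierarchy has width $\ln2$.

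## Inference along a hierarchy

Fix a hierarchy of size $m$ and width $w$ at level $\delta\in(0,1/2]$, and set
$$\eta=\delta/m,\qquad N=\lceil e^w/\eta^4\rceil,\qquad K=2e^w/\eta^2 .$$

The algorithm keeps at most $N$ weighted assignments for each group. To choose them, it needs a rough estimate of the prior probability of an assignment. Let $F_A(x)$ be the product of the table entries of the variables in $V_A$, and let $F_A^c(x)$ be the product of the others. Then $P=F_AF^c_A$, and both $F_A(\cdot,b)$ and $F^c_A(a,\cdot)$ are probability distributions. We can sample from the latter by simulating the network with $a$ clamped.

For each $A$ and $a$, take independent samples $b_1,\dots,b_N$ from $F_A^c(a,\cdot)$, and define the *guide*
$$g_A(a)=\frac1{|\mathrm{dom}\,V_A|}+\frac1N\sum_{j=1}^NF_A(a,b_j).$$
The second term is the likelihood weighting estimate of $P(a)$ (Shachter & Peot 1989). Thus $g_A>0$ and $\boldsymbol E\sum_a g_A(a)=2$. For the analysis, all guides are drawn in advance, independently of the evidence. The algorithm draws only the values it uses.

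Given $y$, the algorithm processes the groups in order of increasing $|V_A|$, using fresh randomness at each.

1. **Merge.** If $A$ is a leaf, let $U_A(a)=1$ for every $a\in D_A$ with $a\sim y$. Otherwise, let $U_A(a',a'')=W_{A'}(a')\,W_{A''}(a'')$ for each split $(A',A'')$ and each $(a',a'')\in D_{A'}\times D_{A''}$. Elsewhere $U_A=0$.
2. **Resample.** Let $\sigma_A=\sum_aU_A(a)g_A(a)$. If $\sigma_A=0$, set $W_A=0$. Otherwise draw $N$ independent assignments from $U_Ag_A/\sigma_A$, and set
$$W_A(a)=\frac{\sigma_A}{N\,g_A(a)}\cdot(\text{number of draws equal to }a).$$

Finally, it computes $\hat Z(y)=\sum_xW_{\rm root}(x)P(x)$, and outputs $x$ with probability $W_{\rm root}(x)P(x)/\hat Z(y)$. If $\hat Z(y)=0$, the output is arbitrary.

Condition on the guides. Resampling preserves expected weights. Groups with disjoint variables have no descendant in common, so their weights are independent. By induction,
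$$\boldsymbol E\,W_A(a)=\boldsymbol E\,U_A(a)=\mathbf 1[a\in D_A,\ a\sim y]. \tag{1}$$
In particular, $\boldsymbol E\hat Z(y)=P(y)$. Equation (1) remains true if we skip resampling at some groups, setting $W_A=U_A$ there.

We first show that the guides can stand in for the unknown $Q_A$. Call $x$ *covered* if $P(x)>0$ and
$$P(x)\le K\,g_A(a)\,R_A(b)\qquad\text{for all }A\in\mathcal G(x).$$

**Lemma 2** *Over the guides and an independent $x$ drawn from $P$, the probability that $x$ is not covered is at most $4\delta$.*

**Proof** Fix a group $A$ and write $x=(a,b_0)$. Let $b_1,\dots,b_N$ be the samples used in $g_A(a)$, and put
$$\Phi=\frac1{N+1}\sum_{j=0}^NF_A(a,b_j).$$
We claim that each of the following inequalities fails with probability at most $\eta$:
$$Q_A(a)\le P(a)/\eta,\qquad R_A(b_0)\le F_A^c(x)/\eta,\qquad \Phi\ge\eta P(a). \tag{2}$$

The first two follow from Markov's inequality, since $\boldsymbol E[Q_A(a)/P(a)]\le1$ and
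$$\boldsymbol E\bigl[R_A(b_0)/F^c_A(x)\bigr]\le\sum_{a,b}F_A(a,b)R_A(b)=1 .$$

For the third we use the change of measure familiar from pseudo-marginal methods (Andrieu & Roberts 2009). Condition on $a$. The law of $b_0$ has density $F_A(a,b_0)/P(a)$ with respect to $F_A^c(a,\cdot)$. Let $\boldsymbol E_0$ denote expectation when all of $b_0,\dots,b_N$ are independent with law $F^c_A(a,\cdot)$. By symmetry, the failure probability is
$$\boldsymbol E_0\left[\frac{F_A(a,b_0)}{P(a)}\mathbf 1[\Phi<\eta P(a)]\right]=\boldsymbol E_0\left[\frac{\Phi}{P(a)}\mathbf 1[\Phi<\eta P(a)]\right]\le\eta .$$

So, with probability at least $1-\delta-3m\eta=1-4\delta$, the event in Definition 2 occurs and (2) holds for every group. In that case, for $A\in\mathcal G(x)$,
$$F_A(x)=\frac{P(x)}{F_A^c(x)}\le\frac{e^wP(a)}{\eta^2}\le\frac{N\eta}2P(a).$$
Removing this term from $(N+1)\Phi$ leaves at least $N\eta P(a)/2$. Hence
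$$g_A(a)\ge\eta P(a)/2\ge\eta^2Q_A(a)/2,$$
and $x$ is covered. ∎

The next lemma is the central one. It shows that resampling errors are not amplified as they pass up the hierarchy. Let $P^\circ(x)$ equal $P(x)$ if $x$ is covered and $0$ otherwise. Put
$$Z^\circ(y)=\sum_{x\sim y}P^\circ(x),\qquad \hat Z^\circ(y)=\sum_xW_{\rm root}(x)P^\circ(x).$$

**Lemma 3** *For any fixed values of the guides, with $\Gamma_A=\sum_ag_A(a)$,*
$$\sum_y\boldsymbol E\bigl|\hat Z^\circ(y)-Z^\circ(y)\bigr|\le\sum_A\sqrt{K\Gamma_A/N}.$$

**Proof** Fix $y$. Let $Z_k$ be the value of $\hat Z^\circ(y)$ when only the first $k$ groups are resampled, using the same draws as the algorithm. This sequence starts at $Z^\circ(y)$ and ends at $\hat Z^\circ(y)$. Let $A$ be the $k$th group. We bound $\boldsymbol E|Z_k-Z_{k-1}|$.

Call $b$ a *context* if $A\in\mathcal G(a,b)$ for some $a$. By Definition 1, we then have $A\in\mathcal G(a,b)$ for every $a\in D_A$, with the same path from the root to $A$ and the same siblings along that path. Let $O(b)$ be the product of the weights that these siblings give to their parts of $b$ in the computation of $Z_{k-1}$. Set $O(b)=0$ if $b$ is not a context.

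The ancestors of $A$ have more variables than $A$, so they are not resampled in either computation. The siblings have no variable in common with $A$, so their weights are the same in both. Therefore
$$Z_k-Z_{k-1}=\sum_a\bigl(W_A(a)-U_A(a)\bigr)h(a),\qquad h(a)=\sum_bO(b)P^\circ(a,b).$$
The siblings and $A$ have pairwise disjoint variables. So $O$ is independent of $U_A$, and (1) gives $\boldsymbol E\,O(b)\le\mathbf 1[b\sim y]$.

Put $\rho=\sum_bO(b)R_A(b)$ and $Z'=\sum_aU_A(a)h(a)$. By the definition of a covered assignment, $h(a)\le K\rho\,g_A(a)$ for every $a\in D_A$. Given the first $k-1$ resampling steps, $Z_k-Z_{k-1}$ has mean zero, and its variance is at most
$$\frac{\sigma_A}N\sum_aU_A(a)\frac{h(a)^2}{g_A(a)}\le\frac KN\,\sigma_A\,\rho\,Z' .$$
By the Cauchy–Schwarz inequality,
$$\boldsymbol E|Z_k-Z_{k-1}|\le\sqrt{K/N}\;\boldsymbol E\sqrt{\sigma_A\rho Z'}\le\sqrt{K/N}\,\sqrt{\boldsymbol E[\sigma_A\rho]\;\boldsymbol EZ'} .$$
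Independence and (1) give
$$\boldsymbol E[\sigma_A\rho]\le\sum_{(a,b)\sim y}g_A(a)R_A(b),\qquad \boldsymbol EZ'\le P(y).$$
Summed over $y$, these two bounds equal $\Gamma_A$ and $1$. A second application of Cauchy–Schwarz yields
$$\sum_y\boldsymbol E|Z_k-Z_{k-1}|\le\sqrt{K\Gamma_A/N}.$$
Now sum over $k$. ∎

Our main theorem follows.

**Theorem 4** *Given a hierarchy of size $m$ and a bound $w$ on its width at level $\delta\in(0,1/2]$, the algorithm has error at most $5\delta$. It uses*
$$O\bigl(e^{3w}\,m\,|V|\,q^2\,(m/\delta)^{12}\bigr)$$
*operations. For $y$ drawn from the model, it also satisfies $\boldsymbol E|\hat Z(y)/P(y)-1|\le10\delta$.*

*In particular, given a fixed hierarchy with $J_\alpha(A)\le J$ for all groups, error $\delta$ is attained in $e^{3J}q^2(|V|/\delta)^{O(\alpha/(\alpha-1))}$ operations.*

**Proof** Since $\hat Z\ge\hat Z^\circ$,
$$\bigl(P(y)-\hat Z(y)\bigr)_+\le\bigl(P(y)-Z^\circ(y)\bigr)+\bigl(Z^\circ(y)-\hat Z^\circ(y)\bigr)_+ .$$
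Given the guides, $Z^\circ-\hat Z^\circ$ has mean zero, so its positive part has half the expectation of its absolute value. Sum over $y$ and average over the guides. Lemmas 2 and 3, together with $\boldsymbol E\,\Gamma_A=2$, give
$$\sum_y\boldsymbol E\bigl(P(y)-\hat Z(y)\bigr)_+\le4\delta+\frac m2\sqrt{2K/N}\le5\delta. \tag{3}$$
Since $\hat Z(y)$ is unbiased, the same bound holds for $(\hat Z(y)-P(y))_+$. This proves the claim about $\hat Z$.

By (1), $P(x\mid y)=\boldsymbol E[W_{\rm root}(x)P(x)]/P(y)$. On the event $\hat Z(y)>0$, the algorithm uses the same numerator with denominator $\hat Z(y)$. Hence
$$\sum_x\bigl(P(x\mid y)-\hat\pi_y(x)\bigr)_+\le\boldsymbol E\left(\frac{\hat Z(y)}{P(y)}-1\right)_+ .$$
Averaging over $y$ bounds the error by $5\delta$.

Each split contributes at most $N^2$ assignments of nonzero weight, and each leaf at most $q$. A guide value costs $O(N|V|q)$ operations. This gives the stated cost. The last claim follows from Lemma 1, with $\delta/5$ in place of $\delta$. ∎

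To see what is gained, suppose that each of many cuts carries one bit. A factored approximation may lose a bit at every cut, and a single global importance sampling correction would then have exponential cost. Our algorithm restores these bits one cut at a time, so their costs add.

## Weak, conditional, and sparse interaction

We now consider a dynamic Bayesian network with $n$ *components*, each having at most $q$ states. At time $1$ the components are independent, with laws $\nu_i$. Given $X^t$, the states $X_i^{t+1}$ are independent, with laws $P_i(\cdot\mid X^t)$. We observe $Y_i^t=o_i(X^t_i)$. Noisy sensors are included by making the reading part of the component's state. We are also given a binary tree whose leaves are the components, and we call its nodes *subsystems*.

A subsystem $H$ divides the components into two sides. We measure its interaction by how well each side can be predicted without the other. Following BK's treatment of conditional weak interaction, we let the sides share a few mediating components, whose values must then be guessed.

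**Definition 3** A *decoupling* of $H$ consists of:

- a set $M$ of components, the *mediators*;
- a Markov kernel $S_j(x_j'\mid x_j)$ for each $j\in M$;
- for each component $i$, a table $\tilde P_i(x_i'\mid x)$ that depends only on the mediators and the components on the same side as $i$.

Its *interaction rate* is $\iota(H)=\ln\max_x\boldsymbol E[\Lambda_H^t\mid X^t=x]$, where
$$\Lambda^t_H=\prod_i\frac{P_i(X_i^{t+1}\mid X^t)}{\tilde P_i(X_i^{t+1}\mid X^t)}\ \prod_{j\in M}\frac1{S_j(X_j^{t+1}\mid X^t_j)} .$$

For the whole system we take $M=\emptyset$ and $\tilde P_i=P_i$, which gives rate $0$. For a horizon $T$ and an interval $I\subseteq[1,T]$, let $\Lambda_H(I)$ be the product of $\Lambda^t_H$ over $t\in I$ with $t<T$. Successive conditioning and Markov's inequality give
$$\Pr\bigl[\Lambda_H(I)>e^{\iota(H)|I|+\lambda}\bigr]\le e^{-\lambda}. \tag{4}$$

The rate can be bounded in terms of BK's parameters. Fix $H$ and $M$. Let $\varepsilon_i$ be the largest distance $\|P_i(\cdot\mid x)-P_i(\cdot\mid \bar x)\|$ over pairs $x,\bar x$ that agree on $M$ and on the side of $i$. Thus $1-\varepsilon_i$ is BK's conditional mixing rate from the remaining components to $i$. Let $p_i$ be the smallest entry of $P_i$.

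**Lemma 5** *Suppose that for each mediator $j$, some function of its current value predicts its next value with probability at least $1-\beta_j$, from every state of the system. Then $H$ has a decoupling with*
$$\iota(H)\le\sum_{i\notin M}\min\left\{q\varepsilon_i,\ \frac{2\varepsilon_i^2}{p_i}\right\}+\sum_{j\in M}\left(q\varepsilon_j+2\sqrt{q\beta_j}\right),$$
*where the second entry of the minimum is omitted if $p_i=0$.*

**Proof** Given $X^t$, the factors belonging to different components are independent. It is therefore enough to bound their expectations separately.

First, take $\tilde P_i(x_i'\mid x)$ proportional to the maximum of $P_i(x_i'\mid x)$ over the components on which it may not depend. The normalizing constant is at most $1+q\varepsilon_i$, so $P_i/\tilde P_i\le1+q\varepsilon_i$ everywhere.

Alternatively, obtain $\tilde P_i$ by freezing those components at fixed values. The positive and negative parts of $P_i-\tilde P_i$ each sum to at most $\varepsilon_i$. Hence
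$$\boldsymbol E[P_i/\tilde P_i]=1+\sum_{x_i'}(P_i-\tilde P_i)^2/\tilde P_i\le1+2\varepsilon_i^2/p_i .$$

For a mediator, use the first choice. Let $S_j$ put mass $1-\theta$ on the prediction and spread mass $\theta$ uniformly. Then $\boldsymbol E[1/S_j]\le1/(1-\theta)+q\beta_j/\theta$. The best $\theta$ makes this $(1+\sqrt{q\beta_j})^2$; if $\beta_j=0$, take $\theta=0$. Now take logarithms. ∎

The first sum accounts for weak interaction. The second accounts for strong interaction through a slowly changing variable. It also covers sparse interaction. Introduce a component that is blank with probability $1-\beta$, and otherwise copies the states of two parties, who read it at the next step. As a mediator, it contributes at most $q\beta+2\sqrt{q\beta}$. This component may be hidden, so we do not need BK's assumption that strong interactions are detected.

The following lemma turns a decoupling into the product required by Definition 2.

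**Lemma 6** *Divide the variables of a Bayesian network into two sides, and let $\mathcal M$ be a set of variables. Give each variable $v$ a table $\tilde P_v$ that uses only those parents of $v$ that lie on its own side or in $\mathcal M$. Let $S$ be a distribution on $\mathcal M$ under which the parts of $\mathcal M$ on the two sides are independent. Then there are distributions $Q,R$ on the two sides such that, for all $x=(a,b)$,*
$$S(x_{\mathcal M})\prod_v\tilde P_v(x)\le Q(a)R(b).$$

**Proof** Write $S=S'\otimes S''$, with $S'$ on the first side. For each value of the part of $\mathcal M$ on the second side, the tables of the first side define a distribution of $a$. Let $Q$ be the average of these distributions under $S''$. Define $R$ symmetrically. Keeping only the term that agrees with $x$ in each average gives the inequality. ∎

To make the cost independent of elapsed time, we need the system to forget.

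**Definition 4** The system has *memory* $L$ *at level* $\delta$ if:

- the laws of the state $L$ steps after any two starting states are within distance $\delta$;
- for all $t>L$, the distributions $P(X^t\mid Y^1,\dots,Y^t)$ and $P(X^t\mid Y^{t-L+1},\dots,Y^t)$ are within expected distance $\delta$.

For example, suppose that any two rows of the transition matrix of the whole system are within distance $1-\gamma$. The first distance is then at most $(1-\gamma)^L$. Also, each transition contracts relative entropy by the factor $1-\gamma$, and conditioning does not increase it in expectation (Boyen & Koller 1998). The expected relative entropy of the belief state at time $t-L$ with respect to the prior marginal is at most $n\ln q$. By Pinsker's inequality, we may take
$$L=O\bigl(\gamma^{-1}\ln(nq/\delta)\bigr). \tag{5}$$

**Theorem 7** *Suppose that every subsystem has a decoupling with at most $k$ mediators and rate at most $\iota$. Suppose also that the system has memory $L$ at level $\delta\in(0,1/2]$. Then, at any time $t$, the belief state $P(X^t\mid Y^1,\dots,Y^t)$ can be sampled with error at most $8\delta$ in*
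$$e^{6\iota L}\,q^{3k+5}\,(nL/\delta)^{O(1)}$$
*operations.*

**Proof** Unroll the network for $T$ steps. Form a fixed hierarchy from the groups $H\times[1,T]$, continuing below each component $i$ by splitting the last variable off $\{i\}\times[1,u]$.

A single variable always satisfies the inequality of Definition 2 with $w=\ln q$: take $Q$ uniform and $R$ the marginal of the other variables.

Every other group has the form $H\times I$ with $I=[1,u]$. Apply Lemma 6, using the tables of the decoupling of $H$ for the transitions that start in $I$, and the true tables elsewhere. Let $\mathcal M$ consist of the mediators at the times in $I$. Under $S$, each mediator starts uniformly and follows $S_j$, independently of the others. If $u<T$, then $H=\{i\}$, and we also put $X_i^u$ in $\mathcal M$ with a uniform law, unless it is already there. Since $1/S_j\ge1$, we obtain
$$P(x)\le q^{k+1}\Lambda_H(I)\,Q(a)R(b).$$
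By (4), the hierarchy has width $\iota T+(k+1)\ln q+\ln(m/\delta)$ at level $\delta$.

If $t\le2L$, apply Theorem 4 with $T=t$. Otherwise take $T=2L$, hide the first $L$ slices, and use the latest $L$ observations as evidence for the rest. The joint law of this evidence and the final state is within $\delta$ of its true counterpart. Theorem 4 says that, in the unrolled model, the pairs (evidence, output) and (evidence, final state) have laws within $5\delta$. Passing to the true process changes each law by at most $\delta$. Ignoring the earlier observations adds one more $\delta$. ∎

To illustrate, place $n$ vehicles on a line and let the subsystems be intervals. Suppose that all table entries are at least $p$, and that changing vehicle $j$ changes the next-state law of vehicle $i\neq j$ by at most $c|i-j|^{-\zeta}$, where $\zeta>3/2$. A vehicle at distance $d$ from the other side of a cut has $\varepsilon_i=O(cd^{1-\zeta})$, and there are at most four such vehicles for each $d$. Lemma 5 gives $\iota=O(c^2/p)$, independently of $n$. Whenever such a system has memory $O(\ln(n/\delta))$, it can be monitored at polynomial cost. The constant $c$ need not be small, and the treewidth can be linear in $n$.

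## Many time scales

Theorem 7 multiplies the largest interaction rate by the memory of the whole system. This is wasteful in the hierarchies described by Simon and in BK's conclusion, where small subsystems are fast and large ones are slow. We now compare each subsystem only with itself, for systems that forget by being reset.

Give each subsystem $H$ a hidden *reset indicator* $B_H^t$. All indicators equal $1$ at time $1$. At later times, $B^t_H=1$ if the indicator of the parent subsystem is $1$. Otherwise it is an independent coin whose bias depends only on $H$. Let $\gamma(H)=\Pr[B_H^t=1]$ for $t>1$. If $B^t_{\{i\}}=1$, then $X_i^t$ is drawn afresh from $\nu_i$, and otherwise it follows $P_i$.

In Definition 3, we now omit the ratio $P_i/\tilde P_i$ for components reset at time $t+1$. Inequality (4) still holds. So does Lemma 5 when there are no mediators, as we see by conditioning on the indicators.

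**Theorem 8** *In a system with resets, suppose that every subsystem has a decoupling with at most $k$ mediators and*
$$\iota(H)\le\kappa\,\gamma(H).$$
*Then, for $\delta\in(0,1/2]$, the posterior of the first $T$ steps can be sampled with error at most $5\delta$ in*
$$q^{O(k+1)}\,(nT/\delta)^{O(1+\kappa)}$$
*operations. If the whole system has reset rate $\gamma_0>0$, then the belief state at any time can be sampled with error at most $8\delta$ at the same cost, with $T=O(\gamma_0^{-1}\ln(nq/\delta))$.*

The idea is to cut the history of each subsystem at its own resets. Their times are unknown, which is why Definition 1 lets the tree depend on hidden values.

**Proof** Add a dummy component with one state, and a new top subsystem whose halves are the dummy and the original system. Neither the dummy nor the top is reset after time $1$, and both have rate $0$. There are now at most $3n$ subsystems.

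An *epoch* of $H$ is a maximal interval in $[1,T]$ that starts with a reset of $H$ and contains no other. The *variables of $H$* at a given time are the states of its components and the indicators of all subsystems contained in $H$, including $H$. An assignment is *legal* if each indicator in it is at least its parent indicator, whenever the latter is also present.

*The hierarchy.* For each interval $I=[s,t]$ we define three kinds of groups.

- $\mathrm{Clock}(H,I)$ has the variables $B_H^u$ for $u\in I$. It admits only $(1,0,\dots,0)$.
- $\mathrm{Path}(i,I)$ has the variables $X_i^u$ for $u\in I$. It admits every assignment.
- $\mathrm{Epoch}(H,I)$ has the variables of $H$ at the times in $I$. It admits the legal assignments in which $B_H$ is $(1,0,\dots,0)$.

If $H$ has halves $H'$ and $H''$, and the intervals $I',I''$ start at or after $s$, we define a fourth.

- $\mathrm{Run}(H,s,I',I'')$ has the variables of $H'$ from $s$ to the end of $I'$, and those of $H''$ from $s$ to the end of $I''$. It admits the legal assignments in which both halves are reset at $s$, and their last resets are at the starts of $I'$ and $I''$ respectively.

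Clocks and paths split off their last variable, as a leaf admitting the appropriate values. An epoch group of a single component splits into its clock and its path. Any other $\mathrm{Epoch}(H,[s,t])$ splits into its clock and $\mathrm{Run}(H,s,I',I'')$, with one split for each pair $I',I''$ ending at $t$.

If both intervals of a run start at $s$, it splits into the two corresponding epoch groups. Otherwise, it splits off the epoch group of the interval that starts later, with ties resolved in favor of $I''$. The remainder is a run, and there is one split for each possible preceding epoch of that half.

In every case, the alternative splits are distinguished by the indicators, and together they exhaust the admissible assignments. So this is a hierarchy. Its root is the top epoch group on $[1,T]$, and its size is $O(nT^6)$.

*The groups that occur.* Fix $x$ with $P(x)>0$. By induction from the root, the intervals labelling the epoch groups and runs of $\mathcal G(x)$ are actual epochs of $x$.

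In each such run, neither interval starts more than one step after the other ends. This is clear when both end at the same time. It is preserved when we remove the interval with the later start $u$. Indeed, its predecessor ends at $u-1$, while the other interval starts no later than $u$ and ends no earlier than $u-1$.

Call the set of components whose states at time $u$ belong to a group its *slice* at $u$. The slice of a run is $H$ until the earlier of the two end times, and one half of $H$ afterwards. By the previous paragraph, this second stretch lies within one epoch of that half. Thus the label of each path, epoch group, or run $A$ determines at most two intervals $I_r$, with constant slices $G_r$, that cover its time span. When $A\in\mathcal G(x)$:

- each $I_r$ lies within one epoch of the subsystem $G_r$;
- a component enters or leaves the slice only at a time when it is reset, except possibly on leaving a path.

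*The width.* Apply Lemma 6 to $A$. For transitions that start in $I_r$, replace $P_i$ by the table $\tilde P_i$ from the decoupling of $G_r$. Put the mediators of $G_r$ at the times in $I_r$ into $\mathcal M$, with the law used in Theorem 7. Two kinds of dependence across the cut remain.

First, $X_i^u$ and $X_i^{u+1}$ may lie on opposite sides. At the end of a path, we handle this as in Theorem 7, at the cost of a factor $q$. In every other case we give $X_i^{u+1}$ the table $\nu_i$. This agrees with its true table entry when $A\in\mathcal G(x)$.

Second, indicators outside $A$ may have children inside $A$. They are the indicators of a single subsystem over the time span of $A$. That subsystem is $\{i\}$ for a path, $H$ for a run, and the parent of $H$, if any, for an epoch group. When $A\in\mathcal G(x)$, all of these indicators except the first are $0$. We add them to $\mathcal M$, making the first uniform and the others $0$ under $S$. This costs a factor $2$.

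Lemma 6 now gives distributions $Q_A,R_A$, depending only on $A$, such that whenever $A\in\mathcal G(x)$,
$$P(x)\le2q^{2k+1}\prod_r\Lambda_{G_r}(I_r)\;Q_A(a)R_A(b).$$
Leaves need only the factor $q$. A clock admits a single assignment $a$ and needs no factor: take $Q_A$ concentrated on $a$, and $R_A=P(\cdot\mid a)$.

Let $\lambda=\ln(6nT^2/\delta)$. By (4), with probability at least $1-\delta/2$, we have $\Lambda_G(I)\le e^{\iota(G)|I|+\lambda}$ for every subsystem $G$ and every interval $I$.

If $\gamma(G)>0$, an epoch of $G$ longer than $1+\lambda/\gamma(G)$ starts at a given time with probability at most $e^{-\lambda}$. So, with probability at least $1-\delta/2$, there are no such epochs. In that case $\iota(G_r)|I_r|\le\kappa(1+\lambda)$. This bound also holds if $\gamma(G_r)=0$, since then $\iota(G_r)\le0$. The hierarchy therefore has width
$$2\kappa(1+\lambda)+2\lambda+(2k+1)\ln q+\ln2$$
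at level $\delta$, and Theorem 4 gives the first claim.

For the second, the process $X^t$ is Markov, and any two rows of its transition matrix share mass at least $\gamma_0$. Apply (5) and the last paragraph of the proof of Theorem 7. ∎

For an example, take a balanced tree on $n$ components, with table entries at least $p$. Let the coin of a subsystem of height $h$ have bias $2^{-h-1}$. Suppose that one component changes the next-state law of another by at most $c\,4^{-g}$, where $g$ is the height of their smallest common subsystem.

Consider a subsystem of height $h$. Its $2^h$ components have $\varepsilon_i=O(c\,2^{-h})$. For each $g>h$, there are $2^{g-1}$ outside components with $\varepsilon_i\le c\,2^h4^{-g}$. Lemma 5 gives $\iota(H)=O(c^22^{-h}/p)$, so $\kappa=O(c^2/p)$. In this system all pairs may interact, and the time scales range from $1$ to about $n$. For any fixed $c$, $p$, and $q$, it can be monitored indefinitely at a cost per step polynomial in $n/\delta$.

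## Limits

We first show that both exponents have the right order of growth, for samplers that learn about the tables only through lookups.

**Theorem 9**

1. *For each $w=\ell\ln2$, with $\ell$ a positive integer, there is a family of networks of size polynomial in $\ell$ in which every hierarchy has width $w$ at level $0$, and on which error $1/4$ requires at least $\frac34e^w-1$ lookups.*
2. *For each $\kappa\ge2$ and $\delta<1/4$, there is a family of systems satisfying the hypothesis of Theorem 8, with $k=0$ and $n,q,T=O(\kappa\ln(1/\delta))$, on which error $\delta$ requires at least $\frac38(4\delta)^{-\kappa/2}-1$ lookups.*

**Proof** Let $\pi$ be a permutation of $\{0,1\}^\ell$. The system has $\ell$ hidden bits $z$, which are uniform at a reset and constant otherwise. It also has one observed component, which holds a counter and a bit. A reset sets both to $0$. Otherwise the counter moves from $u<\ell$ to $u+1$, and the bit becomes $\pi(z)_{u+1}$. At $u=\ell$ the component stays unchanged. Only the whole system has a coin of nonzero bias, $\gamma$. Take $T=\ell+1$.

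If no reset occurs after time $1$, the evidence reveals this fact together with $\pi(z)$. The posterior is then concentrated on the true $z$. A lookup can be answered by evaluating $\pi$ once. For uniformly random $\pi$, an algorithm that makes $r$ evaluations finds $z$ with probability at most $(r+1)/2^\ell$.

For the first claim, take $\gamma=0$. There are $2^\ell$ equally likely trajectories, so $P(x)\le2^\ell P(a)P(b)$ for every group. Error $1/4$ forces $(r+1)/2^\ell\ge3/4$.

For the second, take $\gamma=(\ln2)/\kappa$ and $\ell=\lfloor\ln(1/(4\delta))/(2\gamma)\rfloor$. The claim is vacuous if $\ell=0$. Replacing the reported bit by a fair coin decouples any subsystem at rate at most $\ln2=\kappa\gamma$. With probability $(1-\gamma)^\ell\ge e^{-2\gamma\ell}\ge4\delta$, no reset occurs. Given that event, a sampler of error $\delta$ finds $z$ with probability at least $3/4$. So
$$r+1\ge\tfrac34\,2^\ell\ge\tfrac38(4\delta)^{-\kappa/2}.\qquad∎$$

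Next, the condition $\alpha>1$ in Theorem 4 cannot be relaxed to the Shannon information used by BK.

**Theorem 10** *Suppose that one-way functions exist. Consider networks with binary variables and at most two parents per variable, each given with a fixed hierarchy in which every group has mutual information at most $1$ with its complement. No polynomial-time sampler has error at most $1/2$ on all of them.*

**Proof** Let $f$ be a one-way function, computed on $\ell$-bit inputs by a circuit of fan-in two. Build a subnetwork with a switch that is on with probability $\ell^{-2}$. It has $\ell$ input bits, which are uniform if the switch is on and zero otherwise, and it has the gates of the circuit. The switch and the outputs are observed. The entropy of this subnetwork is $O(1/\ell)$.

Take $\ell^2$ independent copies, and a hierarchy in which each copy is a subtree. Each group is either a union of copies or contained in one copy. Its mutual information with its complement is therefore $O(1/\ell)$.

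Given $f(z)$ for a uniform $z$, simulate the evidence, using $f(z)$ as the output of the first copy whose switch is on. This evidence has the correct law, and such a copy exists with probability at least $1-1/e$. When it exists, an exact posterior sample contains a preimage of $f(z)$. A sampler of error $1/2$ therefore inverts $f$ with probability at least $1/2-1/e>0$, for all large $\ell$. ∎

Averaging over the evidence is also essential. A single such subnetwork, with an arbitrary circuit and a switch that is on with probability $\delta$, has width $0$ at level $\delta$. Sampling given that the switch is on and the output is $1$ would solve circuit satisfiability.

## Discussion and conclusions

We have shown that, for evidence drawn from the model, a hierarchy with little information across each cut suffices for efficient inference to any accuracy. The condition concerns the distribution rather than the graph. It covers bounded treewidth, and in dynamic systems it can be checked through weak, mediated, and undetected sparse interaction. With resets, it extends to any number of time scales.

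The quantity $\kappa$ is a ratio of interaction to forgetting, like the ratio that bounds the error of the Boyen–Koller filter. Here it is taken one subsystem at a time, and it bounds the degree of a polynomial running time while the error is ours to choose. The information must be measured in the prior law of trajectories. In the first family of Theorem 9, the posterior is a point mass and factors perfectly, yet it is hard to find.

The results have several limitations. The polynomials are large, and we make no claim that the algorithm is practical with the sample sizes used in the proofs. The best dependence on the width lies between $e^w$ and $e^{3w}$. The hierarchy is part of the input, and we do not know how to find a good one in general. Finally, Theorem 8 uses resets to cut histories exactly. Whether it extends to subsystems that forget gradually remains open.
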